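# DOMINATION BY TWO TRAFFIC-MATRICES IS UNDECIDABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two traffic-matrices *dominate* a third one if every finite undirected network, with any number of nonterminal nodes, that can fractionally route each of the first two can also route the third. Such implications are exactly the linear lower bounds, in terms of shortest path distances, on the cost of a network serving both matrices. Eisenbrand, Grandoni, Oriolo, and Skutella derived one of them from Hu's theorem and built their lower bound for virtual private network design on it. For a single dominating matrix, Oriolo showed that one linear program recognizes all implications. We prove the following. (1) There are two fixed rational traffic-matrices for which it is undecidable whether a given third matrix is dominated. This remains true if the two matrices must share a fractional routing template. (2) The convex set of matrices that they dominate is not semialgebraic, and the size of a smallest counterexample has no computable bound. (3) The problem becomes decidable if a gap of $1+\varepsilon$ in the demands is allowed.

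**Key words.** robust network design, multicommodity flows, domination, undecidability

**AMS subject classifications.** 90B10, 90C35, 03D35

## 1. Introduction.

Let $T$ be a finite set of terminals. A *traffic-matrix* $D$ assigns a nonnegative demand to each unordered pair of terminals. A *network* consists of a finite node set $V\supseteq T$ and capacities $u\ge0$ on the edges of the complete undirected graph on $V$. It *supports* $D$ if some fractional multicommodity flow meets all demands within the capacities. The pair $(D_1,D_2)$ *dominates* $D_0$ if every network that supports each of $D_1$ and $D_2$ also supports $D_0$. A network violating this condition is a *counterexample*.

The basic example is due to Eisenbrand, Grandoni, Oriolo, and Skutella [5, Corollary 1]: any two of the three perfect matchings on four terminals dominate the remaining one. This rule yields their matching lower bound for virtual private network design. It does not follow from convexity, since the average of the first two matchings, used as a capacity vector, does not support the third. Its proof relies on Hu's theorem [8], which reduces feasibility for two commodities to a condition on cuts.

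One would like to know all rules of this kind. Each gives a lower bound for network design, and each allows a matrix to be deleted from an uncertainty set. For one dominating matrix, Oriolo [13] found the complete answer: $D_1$ dominates $D_0$ if and only if the capacity vector $D_1$ supports $D_0$. We show that for two matrices there is no effective answer.

**Duality and lower bounds.** Metrics may assign distance zero to distinct points. We write $D\cdot d=\sum_{xy}D(xy)\,d(x,y)$. For a metric $d$ on $V$, let $OPT(V,d)$ be the minimum of $u\cdot d$ over all $u$ that support each of $D_1,D_2$. A *splitting* of $d$ is a pair of metrics $(\ell_1,\ell_2)$ with $\ell_1+\ell_2\le d$.

LEMMA 1. *Let $V\supseteq T$ be finite.*

(a) *The capacities $u$ support $D$ if and only if $u\cdot d\ge D\cdot d$ for every metric $d$ on $V$.*

(b) *$OPT(V,d)$ is the maximum of $D_1\cdot\ell_1+D_2\cdot\ell_2$ over all splittings of $d$.*

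*Proof.* Part (a) is the classical metric criterion [15, Chapter 70]. In (b), the dual linear program chooses two nonnegative edge length functions with sum at most $d$, and evaluates $D_i$ on the shortest path metric of the $i$th one. These two metrics form a splitting, and every splitting is such a choice. □

Hence $(D_1,D_2)$ dominates $D_0$ if and only if

$$OPT(V,d)\ \ge\ D_0\cdot d\qquad\text{for all finite metric spaces }(V,d)\text{ with }V\supseteq T. \tag{1}$$

**Contribution of this paper.** A *routing template* fixes one fractional unit flow for each pair of terminals and scales it by the demand of that pair.

THEOREM 1. *Let $R\subseteq\mathbb N$ be recursively enumerable. There are a terminal set $T$, rational traffic-matrices $D_1,D_2$, and rational (signed) matrices $C_0,C_1,C_2$ such that, for every $N\in\mathbb N$,*

$$D^N=C_0+2^{-N}C_1+N2^{-N}C_2$$

*is a traffic-matrix, and $(D_1,D_2)$ dominates $D^N$ if and only if $N\notin R$. For $N\in R$, some counterexample supports $D_1$ and $D_2$ with a common routing template.*

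Taking $R$ to be the halting set shows that the validity of (1) is undecidable, although the terminals and both scenarios are fixed. By the last sentence of the theorem, the same holds if $OPT$ is defined with a common template, as in fractional virtual private network design. It is essential that networks may have arbitrarily many nonterminal nodes, since for a prescribed node set the question is decidable. We make no claim about single-path routing or about the hose polytope in particular.

In section 2 we encode a Diophantine equation by linear tests on one Lipschitz function of a real variable. In section 3 we construct metric spaces in which every nearly optimal splitting yields a function that nearly passes these tests. In section 4 we add heavy demands that make (1) hold automatically unless it fails for one of these spaces. This proves Theorem 1. Section 5 contains consequences and the positive result on approximate domination.

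**Related work.** Ben-Ameur, Pavon-Marino, and Pióro [2] study domination as a means of shortening lists of scenarios. Krauthgamer and Mosenzon [10] show that six-terminal networks have no exact flow sparsifiers of bounded size. Chen and Tan [4] use tight spans to prove an approximate analogue for sparsifiers obtained by contraction. These are the closest negative results that we know. They exclude size bounds that depend only on the number of terminals, but not bounds computable from the demands.

The "books" of section 3 are instances of the folders in Karzanov's work on 0-extensions [9], and section 4 uses the well-known rigidity of the metric of $K_{2,3}$. Encoding Diophantine equations in the coefficients of rational series is standard [14]. Undecidability is known for linear inequalities between homomorphism densities [6] and for network coding [11].

## 2. A signal that encodes a Diophantine equation.

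By the Davis–Putnam–Robinson–Matiyasevich theorem [12], there is an integer polynomial $P$ such that $N\in R$ if and only if $P(N,n)=0$ for some $n\in\mathbb N^r$. Fix $P$. In sections 2–4, constants hidden by $O(\cdot)$ depend only on $P$.

Let $\mathcal C$ be the cone of nonnegative vectors $t=(\lambda,\alpha_0,\dots,\alpha_r,\beta,\gamma,\mu)$ with

$$\alpha_j\le\lambda\ \ (0\le j\le r),\qquad \gamma+\beta\le\lambda,\qquad \mu+\beta\le\lambda .$$

A *form* is a rational linear form in $t$. For an integer $J$, put $\Lambda=J\lambda$ and divide $[0,\Lambda]$ into the *slots* $[j\lambda,(j+1)\lambda]$, $0\le j<J$. A *signal* is a 1-Lipschitz function $g:[0,\Lambda]\to\mathbb R$ with $g(0)=0$. The *content* of slot $j$ is the function $x_j(v)=g'(j\lambda+v)$, defined almost everywhere on $[0,\lambda]$.

A *test* is a quadruple of forms $(c,a,b,w)$ that satisfy $c,a\ge0$, $b\ge w\ge0$, and $c+a+b+w\le\Lambda$ on $\mathcal C$. Its *span* is $[c,c+a+b+w]$. The error of $g$ in this test is the oscillation on $[0,w]$ of

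$$v\ \mapsto\ g(c+v)+g(c+a+v)-g(c+b+v)-g(c+a+b+v). \tag{2}$$

A *program* consists of $J$ and finitely many tests. Let $\operatorname{err}(g)$ be the sum of the errors in all tests and of the two nonnegative numbers

$$\lambda-g(\lambda)\qquad\text{and}\qquad \lambda+g(\Lambda)-g(\Lambda-\lambda).$$

These two numbers vanish when $x_0=1$ and $x_{J-1}=-1$. Finally, define

$$W_N(v)=2^{-N}v+\alpha_0\bigl(2-(N+2)2^{-N}\bigr),\qquad L_N(t)=-2^{r+1}\bigl(W_N(\mu)+W_N(\mu+\beta)\bigr).$$

The coefficients of the forms $L_N$ are bounded independently of $N$.

LEMMA 2. *There are a program with $J\ge14$, signals $g_t$ for $t\in\mathcal C$, and finitely many rationals $\kappa_j$ and forms $\theta_j\in[0,\Lambda]$ such that the following holds for $G(t)=\sum_j\kappa_j\,g_t(\theta_j)$.*

(i) *We have $\operatorname{err}(g_t)=0$, and every signal $g$ satisfies $|\sum_j\kappa_j\,g(\theta_j)-G(t)|=O(\operatorname{err}(g))$.*

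(ii) *We have $g_t'\ge-\frac12$ on $[0,\Lambda-2\lambda]$ and $g_t'\le\frac12$ on $[2\lambda,\Lambda]$. Each span lies in $[0,5\lambda]$, in $[2\lambda,\Lambda-2\lambda]$, or in $[\Lambda-5\lambda,\Lambda]$.*

(iii) *$G\ge L_N$ holds on all of $\mathcal C$ if and only if $N\notin R$.*

*Proof.* We introduce slots one at a time, each with an intended content, and fix $J$ at the end. The intended contents define $g_t$. They are zero where nothing is specified.

*Equations.* Suppose that we want to impose

$$x_{j_1}(c_1+v)+x_{j_2}(c_2+v)=x_{j_3}(c_3+v)+x_{j_4}(c_4+v)\qquad(0\le v\le w), \tag{3}$$

where $[c_m,c_m+w]\subseteq[0,\lambda]$ and slots may be repeated. Take four new consecutive scratch slots $k,\dots,k+3$. Four tests with $a=0$ copy the four terms to the first $w$ units of these slots. Here $b\ge w$, because the two intervals compared lie in different slots. The test $(k\lambda,\lambda,2\lambda,w)$ then expresses (3). For every signal $g$, equation (3) holds up to $O(\operatorname{err}(g))$ after integration over any subinterval of $[0,w]$.

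For a slot $x$, let $\Delta_x$ be the oscillation of $g-g_t$ on it. Call $x$ *stable* if its intended content lies in $[-\frac12,\frac12]$ and $\Delta_x=O(\operatorname{err}(g))$ for all $g$.

*Constants.* The first and last slots have intended contents $1$ and $-1$, and both satisfy $\Delta_x\le\operatorname{err}(g)$. For three new slots, impose on $[0,\lambda]$ the equations

$$x_0+y_2=2y_1,\qquad y_1+y_3=2y_2,\qquad 2y_3=y_2+x_{J-1}.$$

This system is nonsingular, so $y_1,y_2,y_3$ are stable with contents $\frac12,0,-\frac12$.

Use the scratch slots $1,\dots,4$ for the first equation and $J-5,\dots,J-2$ for the last. Then slot $1$ copies slot $0$, and slot $J-2$ copies slot $J-1$. These four slots are never used again, and all other intended contents will lie in $[-\frac12,\frac12]$. This gives (ii).

*Operations.* Using (3) and the zero slot, we obtain from stable slots $x,x'$ stable slots with contents $(x+x')/2$ and $-x$. We can also translate a subinterval of $x$ into a new slot and fill the rest with zero.

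For $\alpha\in\{\alpha_0,\dots,\alpha_r\}$, let $S_\alpha x(v)=x(v-\alpha)$, read as zero for $v<\alpha$. Take new slots $z,z'$ and impose $z'=S_\alpha z$ and $2z=x+z'$. The intended content of $z$ is $\sum_{k\ge0}2^{-k-1}S_\alpha^kx$. Both slots are stable, because

$$\Delta_{z'}\le\Delta_z+O(\operatorname{err}(g)),\qquad 2\Delta_z\le\Delta_{z'}+O(\operatorname{err}(g)).$$

Call a function on $[0,\lambda]$, depending on $t$, *constructible* if it is a fixed power of two times the intended content of a stable slot. Constructible functions are closed under integer linear combinations, translation of subintervals, and the operators

$$(1-S_\alpha/2)^{-j-1}=\sum_{k\ge0}\binom{k+j}{j}2^{-k}S_\alpha^k .$$

Every integer polynomial $p(k)$ is an integer combination of these binomial coefficients. So the class is also closed under $\sum_kp(k)2^{-k}S_\alpha^k$.

*The output.* Put $I_k=[k\alpha_0,(k+1)\alpha_0)$, $|n|=\sum_jn_j$, and $n\cdot\alpha=\sum_{j=1}^rn_j\alpha_j$. Define

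$$h=\sum_k2^{-k}\mathbf 1_{I_k},\qquad f_n=\sum_k2^{-k}\bigl(P(k,n)^2-1\bigr)\mathbf 1_{I_k},$$

$$Y(v)=\sum_{n\in\mathbb N^r}2^{-|n|}\,\mathbf 1_{[0,\beta]}(v-n\cdot\alpha)\,f_n(\mu+v-n\cdot\alpha).$$

The function $h$ is constructible from $\mathbf 1_{I_0}$. To construct $Y$, treat each monomial of $P^2-1$ separately. Apply the appropriate operator in $S_{\alpha_0}$ to $\mathbf 1_{I_0}$, translate $[\mu,\mu+\beta]$ to $[0,\beta]$, and apply the operators in $S_{\alpha_1},\dots,S_{\alpha_r}$.

With $W(v)=\int_0^vh$, set

$$G(t)=\int_\gamma^{\gamma+\beta}Y\ -\ 2^{r+1}\bigl(W(\mu)+W(\mu+\beta)\bigr).$$

This is a fixed rational combination of increments of $g_t$ within stable slots, which gives (i).

It remains to prove (iii). If $\alpha_0=0$, then $G=0\ge L_N$. Let $\alpha_0>0$. Then $W$ is concave and agrees with the affine function $W_N$ on $I_N$. Outside $I_N$ we have $|h-2^{-N}|\ge h/2$. Thus $W_N(v)-W(v)$ is at least half the integral of $h$ over the interval between $v$ and $I_N$. Every point of $U=[\mu,\mu+\beta]\setminus I_N$ lies between $I_N$ and one of $\mu,\mu+\beta$. Therefore

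$$G(t)-L_N(t)\ \ge\ \int_\gamma^{\gamma+\beta}Y+2^r\int_Uh .$$

If $N\notin R$, then $f_n\ge0$ on $I_N$ and $f_n\ge-h$ elsewhere. Since $\sum_n2^{-|n|}=2^r$, the right-hand side is nonnegative.

Conversely, let $P(N,n^*)=0$. Take $\alpha_0=1$, $\mu=N$, positive rationally independent $\alpha_1,\dots,\alpha_r$, and $\gamma=n^*\cdot\alpha$. Only finitely many values $n\cdot\alpha$ lie in any bounded interval. So we can choose $\beta\in(0,1)$ smaller than $|n\cdot\alpha-\gamma|$ for all $n\ne n^*$. For large $\lambda$ we have $t\in\mathcal C$ and

$$G(t)-L_N(t)=-2^{-|n^*|-N}\beta<0. \qquad\square$$

## 3. Enforcing the tests with two traffic-matrices.

For $t\in\mathcal C$ we build a metric tree $X_t$, whose edges are real intervals, with root $o$. Let $Z_t=\mathbb R\times X_t$, with the metric

$$d_Z\bigl((\tau,\xi),(\tau',\xi')\bigr)=\max\{|\tau-\tau'|,\ d_X(\xi,\xi')\}.$$

We call $\tau$ the *time* and write $z\preceq z'$ if $d_Z(z,z')=\tau(z')-\tau(z)$. This is a partial order. Put $s=(0,o)$, $s'=(\Lambda,o)$, and $\Diamond=\{z:s\preceq z\preceq s'\}$. We use two elementary facts.

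(Z1) If $z\preceq z'$, the straight segment from $z$ to $z'$ over the tree path is totally ordered.

(Z2) For any $z,z'$ there is a point $m\preceq z,z'$ with $d_Z(z,m)+d_Z(m,z')=d_Z(z,z')$. If $z,z'\in\Diamond$, then $m\in\Diamond$.

For comparable points, take the earlier one in (Z2). Otherwise $m$ has time $(\tau(z)+\tau(z')-d_Z(z,z'))/2$ and lies over the tree path, at distance $\tau(z)-\tau(m)$ from $z$. It is reached from $z$ or from $z'$ by moving toward $o$ and backward in time at equal speeds. Hence $s\preceq m$ if $s\preceq z,z'$.

A *book* consists of a base $\xi\in X_t$, a window $[p,q]$, and three *legs*. The legs are arcs of length $(q-p)/2$ that start at $\xi$ and are otherwise disjoint. Over a leg we use coordinates $(\tau,y)$, where $y$ is the distance from $\xi$. The triangle $\{p+y\le\tau\le q-y\}$ is a *page*, and its corner $(\frac{p+q}2,\frac{q-p}2)$ is its *tip*.

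Start with $X_t=\{o\}$. For each test $(c,a,b,w)$, create three books.

- Book I has base $o$, window $[c,\ c+a+b+w]$, and three new legs.
- Book II has its base at $y=a/2$ on the first leg of book I, window $[c+\frac a2,\ c+\frac a2+b+w]$, and three new legs.
- Book III has its base at $y=b/2$ on the first leg of book II, and window $[c+\frac{a+b}2,\ c+\frac{a+b}2+w]$. Two of its legs are the subarcs $[\frac{b-w}2,\frac b2]$ and $[\frac b2,\frac{b+w}2]$ of that leg. The third is new.

All pages lie in $\Diamond$. The tree distances between bases and ends of legs are forms.

The *common pairs* are $ss'$, the three pairs of tips of each book, and the *output pairs* $\{s,(\theta_j,o)\}$. In addition, let $e_1=\{s,(\lambda,o)\}$ and $e_2=\{(\Lambda-\lambda,o),s'\}$. The total length $B(t)$ of all these pairs is a form.

The matrix $A_i$ has demand $1$ on $e_i$ and on each common pair, with one exception: the $j$th output pair has demand $1+\eta\kappa_j$ in $A_1$ and $1-\eta\kappa_j$ in $A_2$. Here $\eta>0$ is rational and small enough for these demands to be positive.

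Formally, each demand of each $A_i$ gets two terminals of its own. We add terminals $s$ and $s'$, and a *parameter terminal* at $(t_j,o)$ for each coordinate $t_j$ of $t$. The resulting set $T_0$ and the matrices $A_i$ do not depend on $t$. Only the positions $(\tau_t(x),\xi_t(x))\in\Diamond$ of the terminals $x$ do. Metrics on $Z_t$ are evaluated on terminals through these positions.

LEMMA 3. *For sufficiently small $\eta$, independent of $t$, every splitting of $d_Z$ satisfies $A_1\cdot\ell_1+A_2\cdot\ell_2\le B(t)+\eta G(t)$.*

*Proof.* Let $\sigma$ be the sum of $d_Z-\ell_1-\ell_2$ over the common pairs, plus $(d_Z-\ell_1)(e_1)+(d_Z-\ell_2)(e_2)$. All terms are nonnegative. Put $\delta=\ell_1-\ell_2$ and $\psi(z)=\delta(s,z)$. Then $\psi$ is 1-Lipschitz, $g=\psi(\cdot,o)$ is a signal, and

$$A_1\cdot\ell_1+A_2\cdot\ell_2=B(t)-\sigma+\eta\sum_j\kappa_j\,g(\theta_j).$$

By Lemma 2(i), it suffices to show that $\operatorname{err}(g)=O(\sigma)$. Write $\approx$ for equality up to $O(\sigma)$.

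Suppose that $z_0z_k$ is a common pair and $\sum_jd_Z(z_{j-1},z_j)=d_Z(z_0,z_k)$. The two nonnegative numbers $\sum_j\ell_i(z_{j-1},z_j)-\ell_i(z_0,z_k)$, $i=1,2$, have sum at most $\sigma$. Hence

$$\sum_j\delta(z_{j-1},z_j)\approx\delta(z_0,z_k). \tag{4}$$

Applying (4) to $s,z,z',s'$ and to $s,z',s'$ gives

$$\delta(z,z')\approx\psi(z')-\psi(z)\qquad\text{for }z\preceq z'\text{ in }\Diamond. \tag{5}$$

Since $\delta(e_1)\approx\lambda$ and $\delta(e_2)\approx-\lambda$, the two end terms of $\operatorname{err}(g)$ are $O(\sigma)$.

Consider a book with base $\xi$. Let $z_1,z_2,z_3$ be points with the same coordinates $(\tau,y)$ on its three pages, and let $z^\pm=(\tau\pm y,\xi)$. For $j\ne k$, apply (4) to the two sequences that go from tip $j$ through $z_j,z^\pm,z_k$ to tip $k$. Subtracting and using (5), we get

$$\psi(z_j)+\psi(z_k)\approx\psi(z^-)+\psi(z^+).$$

This holds for all three pairs $j,k$. Consequently, on every page,

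$$\psi(\tau,y)\approx\tfrac12\bigl(\psi(\tau-y,\xi)+\psi(\tau+y,\xi)\bigr). \tag{6}$$

Now fix a test and put $\bar g(\tau)=\frac12(g(\tau-\frac a2)+g(\tau+\frac a2))$. By (6) for books I and II, on the first page of book II we have

$$\psi(\tau,y)\approx\tfrac12\bigl(\bar g(\tau-y)+\bar g(\tau+y)\bigr).$$

In the same coordinates, (6) for book III gives $\psi(\tau,\frac{b+v}2)\approx\psi(\tau,\frac{b-v}2)$ for $0\le v\le w$ and $\tau=c+\frac{a+b+v}2$. With $c'=c+\frac a2$, this reads

$$\bar g(c'+v)-\bar g(c'+b+v)\approx\bar g(c')-\bar g(c'+b).$$

The left-hand side is half the function (2), so the error in this test is $O(\sigma)$. □

We fix such an $\eta$. Next we attain the bound of Lemma 3 in a form that can be transferred to arbitrary networks. A *zigzag* is a finite sequence in $Z_t$ whose consecutive points are comparable.

LEMMA 4. *For each $t\in\mathcal C$ there are $\preceq$-nondecreasing functions $\varphi_1,\varphi_2:Z_t\to\mathbb R$ with $\varphi_1+\varphi_2=\tau$ and the following properties.*

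(a) *Let $z\preceq z'$. Then $\varphi_1(z')-\varphi_1(z)$ is at least a quarter of the length of $[\tau(z),\tau(z')]\cap(-\infty,\Lambda-5\lambda]$. The same holds for $\varphi_2$ with the half-line $[5\lambda,\infty)$.*

(b) *Let $\ell_i^*(z,z')$ be the infimum of $\sum_j|\varphi_i(z_j)-\varphi_i(z_{j-1})|$ over all zigzags from $z$ to $z'$. Then $\ell_i^*$ is a metric, $\ell_i^*\le d_Z$, and*

$$A_1\cdot\ell_1^*+A_2\cdot\ell_2^*\ \ge\ B(t)+\eta G(t).$$

*Proof.* Extend $g_t$ continuously by constants outside $[0,\Lambda]$, and put

$$\varphi_1(\tau,o)=\tfrac12(\tau+g_t(\tau)),\qquad\varphi_2(\tau,o)=\tfrac12(\tau-g_t(\tau)).$$

Process the new legs in order of creation. Over a new leg of a book with base $\xi$ and window $[p,q]$, set

$$\varphi_i(\tau,y)=\tfrac12\bigl(\varphi_i(\tau-y',\xi)+\varphi_i(\tau+y',\xi)\bigr),\qquad y'=\max\{0,\min\{y,\ \tau-p,\ q-\tau\}\}. \tag{7}$$

On the page this is d'Alembert's formula for the wave equation. Since $y'$ is 1-Lipschitz, both $\tau-y'$ and $\tau+y'$ are nondecreasing along $\preceq$. Thus $\varphi_i$ is monotone over each leg, and by (Z1) on all of $Z_t$. Clearly $\varphi_1+\varphi_2=\tau$.

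(a) The function $\varphi_1-\tau/4$ also satisfies (7). By Lemma 2(ii), it is monotone over $o$ up to time $\Lambda-2\lambda$. If the span of a test ends by that time, (7) preserves this property over the legs of the test. Otherwise the span lies in $[\Lambda-5\lambda,\Lambda]$, and $y'=0$ up to time $\Lambda-5\lambda$. So $\varphi_1-\tau/4$ is monotone everywhere up to time $\Lambda-5\lambda$, and (Z1) gives the claim. The argument for $\varphi_2$ is symmetric.

(b) The inequality $\ell_i^*\le d_Z$ follows from (Z2), and the metric axioms are immediate. For $z\preceq z'$ we have $\ell_i^*(z,z')=\varphi_i(z')-\varphi_i(z)$. Hence $ss'$, $e_1$, and $e_2$ contribute their lengths, and the $j$th output pair contributes $\theta_j+\eta\kappa_jg_t(\theta_j)$. It remains to show that $\ell_1^*+\ell_2^*\ge q-p$ for two tips of a book with window $[p,q]$.

First, $\varphi_i$ satisfies (6) with equality on every page. Over new legs this is (7). For the two old legs of book III, use the coordinates of book II. Whenever $[\tau-y,\tau+y]$ lies in the window of book III, formula (7) gives

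$$\varphi_i(\tau,\tfrac b2+y)+\varphi_i(\tau,\tfrac b2-y)=\varphi_i(\tau-y,\tfrac b2)+\varphi_i(\tau+y,\tfrac b2).$$

The two terms on the left are equal, because the function (2) is constant for $g_t$. This is the required equality.

Now fix a book with base $\xi$ and put $F=\varphi_i(\cdot,\xi)$. Inserting points into a zigzag by (Z1) does not change its length, so a zigzag between two tips may be assumed to meet the line $\mathbb R\times\{\xi\}$. We claim that every zigzag from a tip to this line has length at least $\frac12(F(q)-F(p))$. Doubling and summing over $i$ then gives $q-p$.

At the tip, $\varphi_i=\frac12(F(p)+F(q))$. This proves the claim if the zigzag ends at a time outside $[p,q]$. Otherwise we move the zigzag into the page in two steps, neither of which increases its length.

After points are inserted, every excursion from the strip over the leg starts and ends on one line $\mathbb R\times\{\xi'\}$, since $X_t$ is a tree. Points on such a line are comparable, so the excursion can be deleted. Next, insert the points where the zigzag crosses the two slanted sides of the page. Its last point on these sides is comparable to the tip, so everything between the two can be deleted. The zigzag now lies in the page.

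On the page, $\varphi_i=\frac12(F(\tau+y)+F(\tau-y))$, and both summands are monotone along $\preceq$. Therefore $\chi=\frac12(F(\tau+y)-F(\tau-y))$ changes in each step by no more than $\varphi_i$ does, in absolute value. Since $\chi$ equals $\frac12(F(q)-F(p))$ at the tip and vanishes at $y=0$, the claim follows. □

## 4. From special metrics to all metrics.

Inequality (1) ranges over all metrics, whereas section 3 concerns only the spaces $Z_t$. We now penalize deviations from these spaces.

For a metric $d$ on a set containing $T_0$, put $\tau(x)=d(s,x)$. On $\Diamond$ this agrees with the time used above. Let $t(d)$ be the vector of times of the parameter terminals. Call $d$ *faithful* if $t=t(d)$ lies in $\mathcal C$ and

$$\tau(x)=\tau_t(x),\qquad d(x,y)\ge d_X(\xi_t(x),\xi_t(y))\qquad\text{for all }x,y\in T_0 .$$

We enforce faithfulness by two kinds of constraints. Each requires a nonnegative *defect* to vanish.

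- An *order constraint* $x\preceq y$ has defect $d(s,x)+d(x,y)-d(s,y)$.
- A *bend constraint* $(x,m,y)$ has defect $d(x,m)+d(m,y)-d(x,y)$.

LEMMA 5. *There are a finite set $T\supseteq T_0$ and finitely many order and bend constraints on $T$ with the following properties. Here $\mathcal F$ denotes the cone of metrics on $T$ that satisfy all constraints.*

(i) *Every $d\in\mathcal F$ is faithful, and $d(x,y)\le\lambda$ for each order constraint $x\preceq y$.*

(ii) *Let $t\in\mathcal C$, and let $V$ consist of $T_0$ and finitely many further points of $Z_t$. The metric $d_Z$ on $V$ extends to a metric on $V\cup T$ whose restriction to $T$ lies in $\mathcal F$.*

(iii) *For each bend constraint $(x,m,y)$, each of the pairs $xm$ and $my$ is joined, in one of the two directions, by a directed chain of order constraints.*

*Proof.* The gadget $\operatorname{Mid}(p,m,q)$ has two new terminals $m',m''$. It requires $p\preceq x\preceq q$ for all $x\in\{m,m',m''\}$, and $(x,p,y)$ and $(x,q,y)$ for all distinct $x,y$ in this set. The two resulting expressions for $d(x,y)$ give $\tau(x)+\tau(y)=\tau(p)+\tau(q)$ for all three pairs. So the gadget forces

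$$\tau(m)=\tfrac12(\tau(p)+\tau(q)).$$

Conversely, suppose that a metric satisfies this equation and $p\preceq m\preceq q$. Join each of $m',m''$ to $p$ and $q$ by edges of length $d(p,q)/2$, and take shortest paths. This satisfies the gadget and preserves the old distances. If $m$ is also new and $p\preceq q$, we can add $m$ in the same way.

*Step 1.* For each pair $x,y\in T_0$, add a terminal $m_{xy}$ with the constraints $m_{xy}\preceq x$, $m_{xy}\preceq y$, and $(x,m_{xy},y)$. Then $d(x,y)=\tau(x)+\tau(y)-2\tau(m_{xy})$. Faithfulness thus becomes a finite system of homogeneous rational linear inequalities between times. After clearing denominators, each has the shape $\sum_j\tau(x_j)\le\sum_j\tau(y_j)$, with repetitions allowed.

*Step 2.* For each sum $\sum_j\tau(x_j)$ in this system, put $w_0=s'$. Add terminals $m_j,w_j$ with the gadgets $\operatorname{Mid}(x_j,m_j,w_{j-1})$ and $\operatorname{Mid}(s,m_j,w_j)$. They force $\tau(w_j)=\tau(w_{j-1})+\tau(x_j)$. An order constraint between the final terminals of two sums enforces the inequality between them.

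*Step 3.* The constraints so far imply faithfulness, and they imply that all times are at most $2^k\lambda$ for some constant $k$. Replace every order constraint $p\preceq q$ by $\operatorname{Mid}(p,m,q)$ with a new $m$, and do this $k$ times. Each round halves the time differences in the order constraints. Each replaced constraint is implied by a chain of new ones. This gives (i) and (iii).

For (ii), place $m_{xy}$ in $\Diamond$ by (Z2). Place $w_j$ over $o$ at its required time, and place $m_j$ halfway between $x_j$ and $w_{j-1}$. Since $x_j\preceq s'\preceq w_{j-1}$, we have $s\preceq x_j\preceq m_j\preceq w_{j-1}\preceq w_j$. Add the remaining terminals gadget by gadget, as described above. □

Each defect has two positive terms and one negative term. Summing these separately, we write the total defects of the order and bend constraints as

$$\varepsilon_o=K_o\cdot d-K_o'\cdot d,\qquad\varepsilon_b=K_b\cdot d-K_b'\cdot d,$$

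with traffic-matrices $K_o,K_o',K_b,K_b'$. Let $K_p$ have unit demand between $s$ and each parameter terminal. For a form $L$, let $[L]$ be the signed matrix on these same pairs that satisfies $[L]\cdot d=L(t(d))$. For positive integers $M_0,M_1,M_2$, define

$$K=M_0K_p+M_1K_o+M_2K_b,\qquad K'=M_0K_p+M_1K_o'+M_2K_b',$$

$$D_1=A_1+K,\qquad D_2=A_2+K,\qquad D^N=K'+[B+\eta L_N].$$

Choose $M_0$ so that $D^N\ge0$ for all $N$. The dependence of $D^N$ on $N$ is as stated in Theorem 1. The theorem follows from the next two lemmas.

LEMMA 6. *If $N\in R$, some network supports $D_1$ and $D_2$ with a common routing template but does not support $D^N$.*

*Proof.* By Lemma 2(iii), there is $t\in\mathcal C$ with $G(t)<L_N(t)$. Put $b=B(t)+\eta L_N(t)$. By Lemma 3, no splitting on $Z_t$ has $A_1\cdot\ell_1+A_2\cdot\ell_2\ge b$.

The conditions on such a splitting are closed conditions in the compact space $\prod_{z,z'}[0,d_Z(z,z')]^2$, and each involves finitely many points. So they are already inconsistent on a finite set $V\supseteq T_0$. By Lemma 1(b), there are capacities $u$ on $V$ that support each of $A_1,A_2$ and satisfy $u\cdot d_Z<b$.

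Let $d$ be the extension from Lemma 5(ii). The capacities $u+K$ support each $D_i$, with $K$ routed along the direct edges. All defects vanish, so

$$(u+K)\cdot d\ <\ b+K'\cdot d\ =\ D^N\cdot d .$$

Hence $D^N$ is not supported. The supports of $A_1$, $A_2$, and $K$ are pairwise disjoint, so the flows used form a single template. □

The converse is more delicate. The demands $K$ may be routed differently in the two scenarios and may use capacity that $A_1$ or $A_2$ leaves idle. So adding $K$ need not raise the optimum by $K\cdot d$. We use Lemma 4(a) to recover a fixed fraction of each order defect.

LEMMA 7. *There are $M_1\ge M_2$, independent of $N$, such that $(D_1,D_2)$ dominates $D^N$ for all $N\notin R$.*

*Proof.* Let $(V,d)$ be a finite metric space with $V\supseteq T$. We must find a splitting of value at least $D^N\cdot d$. Put $\varepsilon=\varepsilon_o+\varepsilon_b$. No hidden constant below depends on $M_1$ or $M_2$.

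Hoffman's theorem [7] states that the distance from a point to the nonempty solution set of a fixed system of linear inequalities is at most a constant times the largest violation. So there are a constant $H\ge1$ and a metric $d'\in\mathcal F$ with $|d-d'|\le H\varepsilon$ on all terminal pairs. Put $t=t(d')\in\mathcal C$. Then

$$D^N\cdot d\ \le\ K'\cdot d+B(t)+\eta L_N(t)+O(\varepsilon). \tag{8}$$

We distinguish two cases.

(A) *$\lambda\le H\varepsilon$.* The right-hand side of (8) is $K'\cdot d+O(\varepsilon)$. The splitting $(d,0)$ has value at least $K\cdot d\ge K'\cdot d+M_2\varepsilon$. This suffices for large $M_2$.

(B) *$\lambda>H\varepsilon$.* Let $\tau=d(s,\cdot)$. Subdivide each edge $vw$ of the complete graph on $V$ by a node of time $\frac12(\tau(v)+\tau(w)+d(v,w))$. In the resulting graph $\Gamma$, let the length of an edge be the absolute time difference of its ends. The two pieces of $vw$ have total length $d(v,w)$, so the shortest path metric of $\Gamma$ extends $d$.

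There is a 1-Lipschitz map $\xi$ from the nodes of $\Gamma$ to $X_t$ with $d_X(\xi(x),\xi_t(x))\le H\varepsilon$ for all $x\in T_0$. To see this, attach to each $x\in T_0$ a temporary pendant node at distance $H\varepsilon$, and map that node to $\xi_t(x)$. This partial map is 1-Lipschitz because $d'$ is faithful. It extends one node at a time, because pairwise intersecting balls in a tree have a common point.

The map $f=(\tau,\xi)$ sends adjacent nodes of $\Gamma$ to comparable points of $Z_t$. Give each edge $vw$ of $\Gamma$ the two lengths $|\varphi_i(f(v))-\varphi_i(f(w))|$, $i=1,2$. They add up to its original length. Thus their shortest path metrics $\ell_1,\ell_2$ restrict to a splitting of $d$.

We have $\ell_i(v,w)\ge\ell_i^*(f(v),f(w))$, and $f$ sends each terminal of $T_0$ to within $H\varepsilon$ of its position. Lemma 4(b) gives

$$A_1\cdot\ell_1+A_2\cdot\ell_2\ \ge\ B(t)+\eta G(t)-O(\varepsilon). \tag{9}$$

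Put $\ell=\ell_1+\ell_2$. Then $\ell(v,w)\ge|\tau(v)-\tau(w)|$, and in particular $\ell(s,v)=d(s,v)$ for all $v\in V$.

Consider an order constraint $x\preceq y$, and let $\zeta\le\varepsilon<\lambda$ be its defect. By Lemma 5(i), $|\tau(x)-\tau(y)|\le d(x,y)\le2\lambda$. Since $J\ge14$, either both times are at most $\Lambda-6\lambda$, or both are at least $6\lambda$.

Assume the former, and take any path from $x$ to $y$ in $\Gamma$. Its length is $\tau(y)-\tau(x)$ plus twice its total decrease in time. So this decrease is at least $\zeta/2$. Moreover, a decrease of at least $\zeta/2$ takes place below time $\Lambda-5\lambda$. This is clear if the path never exceeds that time. If it does, it must afterward descend by at least $\lambda$ below that time to reach $y$.

By Lemma 4(a), the total decrease of $\varphi_1\circ f$ along the path is at least $\zeta/8$. Hence

$$\ell_1(x,y)\ \ge\ \varphi_1(f(y))-\varphi_1(f(x))+\zeta/4 .$$

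Adding $\ell_2(x,y)\ge\varphi_2(f(y))-\varphi_2(f(x))$ yields

$$\ell(s,x)+\ell(x,y)\ \ge\ d(s,y)+\zeta/4 .$$

If both times are at least $6\lambda$, the same argument applies to $\varphi_2$, since a path that drops below time $5\lambda$ first descends by at least $\lambda$ above that time. Summing over the order constraints, we obtain

$$K_o\cdot\ell-K_o'\cdot d\ \ge\ \varepsilon_o/4. \tag{10}$$

For a bend constraint $(x,m,y)$, Lemma 5(iii) and the triangle inequality give

$$d(x,m)\le|\tau(x)-\tau(m)|+\varepsilon_o\le\ell(x,m)+\varepsilon_o,$$

and likewise for $my$. Thus

$$K_b\cdot\ell-K_b'\cdot d\ \ge\ \varepsilon_b-O(\varepsilon_o). \tag{11}$$

Finally, $K_p\cdot\ell=K_p\cdot d$, and $G(t)\ge L_N(t)$ by Lemma 2(iii). Combining (8)–(11), we get

$$D_1\cdot\ell_1+D_2\cdot\ell_2-D^N\cdot d\ \ge\ M_1\varepsilon_o/4+M_2\bigl(\varepsilon_b-O(\varepsilon_o)\bigr)-O(\varepsilon_o+\varepsilon_b).$$

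This is nonnegative if first $M_2$ and then $M_1$ are chosen large enough. □

## 5. Exact and approximate domination.

For a given number of nodes, the existence of a counterexample is a first-order statement over the reals. It is therefore decidable by Tarski's theorem [16]. In particular, nondomination is recursively enumerable.

COROLLARY 1. *Let $D_1,D_2$ be given by Theorem 1 for the halting set $R$, and let $\mathcal D$ be the convex set of matrices that they dominate.*

(a) *Membership of rational matrices in $\mathcal D$ is $\Pi_1^0$-complete. Hence no sound, effectively axiomatized system proves all valid lower bounds (1) with rational $D_0$.*

(b) *No computable function of $N\in R$ bounds the number of nodes of a smallest counterexample for $D^N$.*

(c) *The set $\mathcal D$ is not semialgebraic. In particular, it has no finite linear or semidefinite extended formulation.*

*Proof.* Completeness follows from Theorem 1 and the remark above. A proof system as in (a), or a bound as in (b), would allow us to decide $R$. For (c), any real polynomial in $2^{-N}$ and $N2^{-N}$ has constant sign for large $N$. If $\mathcal D$ were semialgebraic, $R$ would therefore be finite or cofinite. □

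An arbitrarily small gap restores decidability. The proof uses the smoothing argument of Bourgain [3], in the form given by Begun [1].

THEOREM 2. *Let $D_0,D_1,D_2$ be integral traffic-matrices on $k\ge2$ terminals. Let $\Delta\ge1$ bound the total demand of $D_1+D_2$, and let $0<\varepsilon\le1$ be rational. If $(D_1,D_2)$ does not dominate $D_0/(1+\varepsilon)$, then $D_0$ has a counterexample with $(k\Delta/\varepsilon)^{O(k)}$ nodes. Consequently, an algorithm can correctly report either that $D_0$ is not dominated or that $D_0/(1+\varepsilon)$ is dominated.*

*Proof.* We may assume that every demand pair of $D_0$ is connected in the support of $D_1+D_2$. Otherwise the capacities $D_1+D_2$ are a counterexample.

Take $(V,d)$ with $(1+\varepsilon)OPT(V,d)<D_0\cdot d$. Scale $d$ so that the longest demand pair of $D_1+D_2$ has length $1$. Then $OPT(V,d)\ge1$, and the demand pairs of $D_0$ have length at most $k$. The map $v\mapsto(\min\{d(v,x),k\})_{x\in T}$ into $[0,k]^k$ is 1-Lipschitz for the maximum norm and preserves the lengths of these pairs.

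Put $\rho=\varepsilon/(4\Delta)$ and $\delta=1/\lceil2k/(\varepsilon\rho)\rceil$. Let $V'$ consist of the terminals, at their images, and the grid of mesh $\delta$ in $[0,k]^k$. Take an optimal splitting $(\ell_1,\ell_2)$ of the maximum norm on $V'$, and let $OPT'$ be its value. The map $\Psi(v)=(\ell_1(v,\cdot),\ell_2(v,\cdot))$ into $\mathbb R^T\times\mathbb R^T$ is 1-Lipschitz for the sum of the two maximum norms.

Let $\nu$ round each point of $\mathbb R^k$ coordinatewise to the grid, so that

$$\|\Psi\nu(z)-\Psi\nu(z')\|\le\|z-z'\|_\infty+\delta .$$

Let $\bar\Psi(z)$ be the average of $\Psi\nu$ over the cube of side $\rho$ centered at $z$. For a unit vector $a$, decompose this cube into chords parallel to $a$. When $z$ moves in direction $a$, the integral over a chord changes at a rate of at most its length plus $\delta$. Normalize the measure on chords so that their lengths integrate to $\rho^k$. Its total mass is then $\sum_j|a_j|\rho^{k-1}\le k\rho^{k-1}$. So $\bar\Psi$ has Lipschitz constant at most $1+k\delta/\rho\le1+\varepsilon/2$. At the terminals, $\|\bar\Psi-\Psi\|\le\rho$.

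The two components of $\bar\Psi/(1+\varepsilon/2)$ induce a splitting of $d$ on $V$. Therefore

$$OPT'\ \le\ (1+\varepsilon/2)\,OPT(V,d)+2\rho\Delta\ \le\ (1+\varepsilon)\,OPT(V,d)\ <\ D_0\cdot d .$$

Hence $V'$ carries a counterexample for $D_0$. The algorithm checks whether a counterexample of this size exists. □
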